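\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\krk}[1]{\textup{K-rank}_{#1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}

\title{A Quasi-Polynomial Uniqueness Threshold for\\ Well-Conditioned Symmetric Tensor Decompositions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that the $R$ components of a symmetric order-$\ell$ tensor have length at most one, and that every $k\ge5$ of them have least singular value at least $1/\tau$. The robust Kruskal theorem of Bhaskara, Charikar and Vijayaraghavan gives uniqueness up to $R\approx k\ell/2$, which is sharp if $\tau$ is unrestricted. We show that if $\tau$ is any fixed positive power of $R$ and $\ell$ exceeds a constant, the worst-case threshold is instead $k^{\Theta(\log\ell)}$.

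Our main construction is a pair of well-conditioned topic models with $k^{O(\log\ell)}$ topics, nearly uniform weights and no common topic, whose first $\ell$ moments coincide. A matching uniqueness theorem shows that its size is optimal up to the constant in the exponent.

Consequently, under polynomial bounds on the dimension, weights and conditioning, topic models with documents of constant length and mixtures of unit-variance Gaussians with means in the unit ball are polynomially identifiable exactly when $k=R^{\Omega(1)}$. In that range they can also be learned in polynomial time. The robust Kruskal theorem requires $k=\Omega(R)$. For hidden Markov models, we show that this stronger requirement cannot be relaxed.
\end{abstract}

\section{Introduction}

The moments of a mixture model are tensors, and the components of the mixture are the rank-one terms of those tensors. A uniqueness theorem for tensor decompositions therefore tells us how many moments determine the model. Kruskal's theorem \cite{Kru77} has been used in this way for many latent variable models \cite{AMR09}. Bhaskara, Charikar and Vijayaraghavan \cite{BCV14} proved a version that tolerates inverse polynomial error. They deduced that a mixture of $R$ components is identifiable from polynomially many samples when every $\delta R$ of the components are well-conditioned, using moments of order about $2/\delta$.

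There is good reason to expect this trade-off to be final. Kruskal's inequality is sharp \cite{Der13}, even for topic models \cite{VS24}. Later work reached polynomially many components by leaving the worst case and perturbing the components at random \cite{BCMV14,ABGRV14}. However, the examples that show sharpness come with no polynomial bound on their conditioning, and such a bound is part of the hypothesis for polynomial identifiability. We ask how far the trade-off can be improved under the hypothesis that is actually used. It turns out that it can be improved a long way, and we construct examples that show where the improvement ends.

\subsection{Well-Conditioned Tensor Decompositions}

Consider a decomposition $T=\sum_{r=1}^R w_rA_r^{\otimes\ell}$, where the columns $A_r$ of the matrix $A$ have length at most one. We write $\krk{\tau}(A)\ge k$ if every $k$ columns have least singular value at least $1/\tau$. The higher-order Kruskal condition \cite{SB00,BCV14} guarantees uniqueness when $\ell(k-1)\ge 2R-1$. Our first result limits every theorem of this kind.

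\medskip\noindent\textbf{Informal Theorem.} \emph{For all $k,\ell\ge2$ there is an order-$\ell$ tensor with two disjoint decompositions into $R=k^{O(\log\ell)}$ terms. The components are probability vectors, the weights are $\Theta(1/R)$, and the $2R$ components together have $\krk{R}\ge k$.}
\medskip

Our second result says that there is no substantially smaller example.

\medskip\noindent\textbf{Informal Theorem.} \emph{There is a constant $c>0$ such that a symmetric order-$\ell$ decomposition with $\krk{\tau}(A)\ge k\ge5$ and non-negligible weights is robustly unique whenever $R\tau\le k^{c\log\ell}$.}
\medskip

Thus, at polynomial conditioning, the order needed for uniqueness is $R^{\Theta(1/\log k)}$. This lies between the order $\Theta(R/k)$ needed without conditioning and the order $\Theta(\log R/\log k)$ that suffices for perturbed components in $\R^k$. Our constants are large, and we obtain no improvement for small orders such as three. If the modes have different factor matrices, the example still applies, and our uniqueness theorem loses a factor $\log\log\ell$ in the exponent.

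\medskip\noindent\textbf{Why does counting dimensions not give the example?}
Random vectors in $\R^{3k}$ have the required conditioning, but their $\ell$th powers become dependent only when $R>\binom{3k+\ell-1}{\ell}$. For fixed $\ell$ this is of order $k^{\ell}$. Points on a moment curve become dependent at $R\approx k\ell$, but they form badly conditioned Vandermonde matrices. We need a family whose powers span a small space, and in which \emph{every} choice of $k$ members is well-conditioned.

\subsection{Latent Variable Models}

In a topic model, a document picks topic $r$ with probability $w_r$ and then draws $\ell$ independent words from a distribution $\mu_r$. In a Gaussian mixture, a sample is drawn from $\mathcal N(\mu_r,I)$ with probability $w_r$. In both cases let $k$ be the robust Kruskal rank of the vectors $\mu_r$.

\medskip\noindent\textbf{Informal Theorem.} \emph{Suppose that $\|\mu_r\|\le1$, the dimension and $\tau$ are at most $R$, the weights are at least $1/(2R)$, and $5\le k\le R^{c}$. In the worst case, topic models need $R^{\Theta(1/\log k)}$ words per document. The sample complexity of Gaussian mixtures at accuracy $1/(2R)$ is $R$ raised to the power $R^{\Theta(1/\log k)}$.}
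\medskip

For $k=R^{\alpha}$ with $\alpha$ a small constant, the document length and the exponent are $2^{\Theta(1/\alpha)}$. So both models can be learned in polynomial time with no perturbation. On the other hand, they require exponentially more moments than the $O(1/\alpha)$ of smoothed analysis.

The remaining application in \cite{BCV14}, to hidden Markov models, behaves differently. There we give a lower bound of $R^{\Omega(R/k)}$ observations, with polynomially conditioned transition and observation matrices.

\subsection{Overview of Techniques}

\paragraph{The example.}
Our topics are random product distributions on $\{0,1,2\}^d$ with $d=\Theta(\log k)$. Their $\ell$th powers lie in a space of dimension $(2\ell+1)^d=k^{O(\log\ell)}$, so matching moments is easy. The difficulty is the conditioning. Each column has only $d$ random parameters, there are about $R^k$ sets of columns, and the coefficients of a near-dependency can occupy many scales.

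We turn a near-dependency into two nearly equal positive semidefinite matrices, built from its positive and its negative coefficients. We then reveal the $d$ coordinates one at a time. If both matrices have rank $r$, a suitable new coordinate separates them, and their sum has rank $2r$. The two new matrices are again nearly equal, so each has rank close to $2r$. After $O(\log k)$ steps the rank exceeds the number of columns, a contradiction. We cannot afford to lose a factor $k$ in every step. To avoid this we measure rank by elementary symmetric polynomials. The Cauchy--Binet formula then separates the coefficients from the geometry, and no net over coefficients is needed.

\paragraph{Uniqueness.}
We show that the vectors $A_r^{\otimes m}$ are robustly independent, by isolating one term of any linear combination. In each round we contract half of the modes against the largest term, which suppresses all terms nearly orthogonal to it. The surviving terms have few large directions, and we shrink these slightly in the remaining modes. A volume computation shows that fewer than $k$ terms survive $O(\log(R\tau)/\log k)$ rounds. One more mode separates them.

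\subsection{Related Work}

The closest work is \cite{BCV14}, whose Lemma A.4 shows that robust Kruskal ranks add under the Khatri--Rao product. Derksen \cite{Der13} and Vandermeulen and Saitenmacher \cite{VS24} prove that the resulting bounds are sharp for the exact Kruskal rank. Lovitz and Petrov \cite{LP23} weaken Kruskal's hypothesis, and Sivan \cite{Siv26} gives a polynomial time algorithm under their condition. That condition still forces $R\le \ell n/2$ in dimension $n$. We know of no earlier worst-case guarantee at constant order that allows $k=o(R)$ and an arbitrary polynomial $\tau$.

Bhaskara, Charikar, Moitra and Vijayaraghavan \cite{BCMV14} show that robust Kruskal ranks multiply after a random perturbation. Singular values of random Khatri--Rao products are also studied in \cite{Rud12,HP24}. Our example needs a different regime, with logarithmically many factors of three rows each, far more columns than rows, and a bound for all sets of $k$ columns at once. Its stepwise analysis is similar in spirit to the spread boosting of Guruswami, Lee and Razborov \cite{GLR10}.

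Moment matching gives lower bounds for Gaussian mixtures in low dimension \cite{MV10,ABGRV14} and under pairwise separation \cite{RV17}. These results do not control large sets of means. For hidden Markov models, Sharan, Kakade, Liang and Valiant \cite{SKLV17} rule out polynomial sample complexity when the alphabet has polylogarithmic size. Our bound is superpolynomial for all $k=o(R)$.

\section{Preliminaries and our results}

\subsection{Notation}

Logarithms in bounds are to base two. The norm $\|\cdot\|$ is Euclidean for vectors and tensors, and is the operator norm for matrices. A matrix is \emph{bounded} if its columns have length at most one. It is \emph{stochastic} if its columns are probability vectors, in which case it is also bounded. The Khatri--Rao product $A\odot B$ has columns $A_r\otimes B_r$, and $A^{\odot m}$ has columns $A_r^{\otimes m}$.

\begin{definition}[Robust Kruskal rank \cite{BCV14}]
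For an $n\times R$ matrix $A$ and $k\le R$, we write $\krk{\tau}(A)\ge k$ if $\|Az\|\ge\|z\|/\tau$ for all $z$ with at most $k$ nonzero entries.
\end{definition}

Such a matrix has columns of length at least $1/\tau$. If $k\ge2$, the columns are at least $\sqrt2/\tau$ apart.

\subsection{Our Results}

\begin{theorem}[Non-uniqueness]\label{thm:example}
For every $\beta\in(0,1]$ there is $C_\beta$ such that the following holds for all integers $k,\ell\ge2$ and $R\ge k^{C_\beta\log\ell}$. There are stochastic $n\times R$ matrices $A,B$ with $n\le\min\{k^{C_\beta},R^\beta\}$, and probability vectors $w,w'$ with entries in $[\frac1{2R},\frac3{2R}]$, such that the $n\times2R$ matrix $(A\,|\,B)$ has $\krk{R^\beta}\ge k$ and
\[
\sum_{r}w_rA_r^{\otimes j}=\sum_r w'_rB_r^{\otimes j}\qquad\text{for all }j\le\ell.
\]
\end{theorem}

\begin{theorem}[Uniqueness]\label{thm:unique}
There is an absolute constant $C$ with the following property. Let $A^{(1)},\dots,A^{(\ell)}$ be bounded $n\times R$ matrices with $\krk{\tau}\ge k\ge5$, let $\gamma\le|w_r|\le1$, and let
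\[
T=\sum_r w_r A^{(1)}_r\otimes\dots\otimes A^{(\ell)}_r,\qquad s=\frac{\log(R\tau)}{\log k}.
\]
Suppose that either
\begin{itemize}
\item[(a)] the matrices are all equal and $\ell\ge2^{Cs}$, or
\item[(b)] $\ell\ge(2s)^{C\log R/\log k}$.
\end{itemize}
Then for every $\eta\in(0,1)$ there is $\eps=(nR\tau)^{-O(\ell)}(\gamma\eta)^{O(1)}$ such that every $R$-term decomposition with bounded factor matrices that is $\eps$-close to $T$ has the same rank-one terms, up to reordering and error $\eta$. Given any tensor $\eps$-close to $T$, the terms can be found to error $\eta$, with high probability, in time $\eps^{-O(1)}$.
\end{theorem}

Condition (a) is equivalent to $R\tau\le k^{(\log\ell)/C}$. The two theorems therefore match up to the constant in the exponent, whenever $\tau$ is a fixed positive power of $R$.

To state tight bounds for mixtures we fix one polynomial normalization. An \emph{$(R,k)$-instance} consists of a bounded $n\times R$ matrix $M$ with $n\le R$ and $\krk{R}(M)\ge k$, together with mixing weights $w_r\ge1/(2R)$. Corollary~\ref{cor:learn} gives the upper bounds for general parameters.

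\begin{theorem}[Mixture models]\label{thm:mix}
There is a constant $c>0$ such that the following hold for $5\le k\le R^c$.
\begin{itemize}
\item[(a)] The least document length that identifies all topic models given by $(R,k)$-instances is $R^{\Theta(1/\log k)}$.
\item[(b)] Let $N$ be the number of samples needed to estimate the means and weights of $\sum_rw_r\mathcal N(M_r,I)$, for all $(R,k)$-instances, to error $1/(2R)$ with probability $2/3$. Then $\log N/\log R=R^{\Theta(1/\log k)}$.
\end{itemize}
\end{theorem}

\begin{theorem}[Hidden Markov models]\label{thm:hmm}
Let $k\ge2$ and $n=3k+1<R$. There are a stochastic $n\times R$ observation matrix $M$ with $\krk{5R^3}(M)\ge k$ and doubly stochastic transition matrices $P,P'$ with
\[
\sigma_R(P)=\sigma_R(P')=\frac1{2R^2},\qquad\|P-P'\|_F=\frac1{R^2},
\]
such that, from the uniform stationary distribution, the two models give the same law to $\lceil R/n\rceil$ consecutive observations. For every $N$, their laws on $N$ consecutive observations are within total variation distance $NR^{-R/n}$.
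\end{theorem}

\subsection{Auxiliary results}

We use two published results, both only for factor matrices of full column rank. Three elementary lemmas are proved in Appendix~\ref{app}.

\begin{fact}\label{fact:full}
Let $T=\sum_{r=1}^RU_r\otimes V_r\otimes W_r$ with $R\ge2$, where $U,V,W$ are bounded, have at most $D$ rows, and have $\sigma_R\ge1/D$. For $\eta\in(0,1)$ there is $\eps=(\eta/D)^{O(1)}$ such that:
\begin{itemize}
\item[(i)] \textup{\cite[Theorem 2.6]{BCV14}} Every $R$-term decomposition with bounded factor matrices that is $\eps$-close to $T$ has the same terms, up to reordering and error $\eta$.
\item[(ii)] \textup{\cite[Theorem 2.3]{BCMV14}} Given a tensor $\eps$-close to $T$, a randomized algorithm finds the terms to error $\eta$, with high probability, in time $(D/\eta)^{O(1)}$.
\end{itemize}
\end{fact}

\section{Non-Uniqueness of Tensor Decompositions}\label{sec:example}

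We describe the components and state the key lemma on their conditioning. We then deduce Theorem~\ref{thm:example}, and finally prove the lemma.

\subsection{Random Product Distributions}

For $b\in\{0,1,2\}$ let $\omega_b=2\pi b/3$. Each angle $\theta$ defines a probability vector $p(\theta)\in\R^3$ by
\[
p_b(\theta)=\tfrac13\big(1+\cos(2\theta-\omega_b)\big).
\]
For $\theta\in[0,2\pi)^d$ let $\mu(\theta)=p(\theta_1)\otimes\dots\otimes p(\theta_d)$. Draw $\theta^1,\dots,\theta^N$ independently and uniformly from $[0,2\pi)^d$, and let $X$ be the stochastic $3^d\times N$ matrix with columns $\mu(\theta^y)$.

\begin{lemma}[Conditioning lemma]\label{lem:cond}
Let $N\ge k\ge2$, $t=\lceil2\log k\rceil$ and $d\ge2t$. With probability at least $3/4$,
\[
\krk{\tau}(X)\ge k\qquad\text{for }\tau=2^{42d}N^{32t/d}.
\]
\end{lemma}

\subsection{Matching the moments}

We reweight each half of the sample so that it integrates low-degree trigonometric polynomials exactly. This is the usual least-squares construction of a cubature rule on random points; see \cite{MN22}.

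\begin{proof}[Proof of Theorem~\ref{thm:example}]
Take $N=2R$ and $d=\lceil128t/\beta\rceil$, and put $K=(2\ell+1)^d$. Since $d=O(\beta^{-1}\log k)$, a sufficiently large $C_\beta$ ensures that
\[
3^d\le k^{C_\beta},\qquad 2^{42d}\le R^{\beta/2},\qquad 36K^3\le R.
\]
Also $N^{32t/d}\le(2R)^{\beta/4}\le R^{\beta/2}$. Write $X=(A\,|\,B)$. By Lemma~\ref{lem:cond}, $\krk{R^\beta}(X)\ge k$ with probability at least $3/4$.

Let $\phi(\theta)\in\R^K$ list all products $\prod_{i=1}^d f_i(\theta_i)$, where each $f_i(x)$ is $1$, $\sqrt2\cos 2jx$ or $\sqrt2\sin2jx$ with $1\le j\le\ell$. Then $\|\phi(\theta)\|^2=K$ for all $\theta$, and $\E\phi\phi^T=I$. So the matrix $\Sigma=\frac1R\sum_{y\le R}\phi(\theta^y)\phi(\theta^y)^T$ satisfies $\E\|\Sigma-I\|_F^2\le K^2/R$. By Markov's inequality, with probability at least $1-9K^3/R\ge3/4$ we have $\|\Sigma-I\|\le1/(3\sqrt K)$, and hence $\|\Sigma^{-1}-I\|\le1/(2\sqrt K)$.

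The vector $a=\E\phi$ is the coordinate vector of the constant function, so $\ip{\phi(\theta)}{a}=1$ for all $\theta$. Define $w_y=\frac1R\phi(\theta^y)^T\Sigma^{-1}a$ for $y\le R$. Then
\[
|Rw_y-1|\le\tfrac12\qquad\text{and}\qquad\sum_{y\le R}w_y\phi(\theta^y)=a=\E\phi.
\]
For $0\le j\le\ell$, every entry of $\mu(\theta)^{\otimes j}$ is a linear function of $\phi(\theta)$. Therefore $\sum_yw_yA_y^{\otimes j}=\E\mu(\theta)^{\otimes j}$, and in particular the weights sum to one. The same argument gives weights $w'$ for $B$ with the same moments. All three events hold together with probability at least $1/4$.
\end{proof}

\subsection{Proof of the Conditioning Lemma}

Let $u(\theta)=(\cos\theta,\sin\theta)$. For $I\subseteq[d]$ and $y\in[N]$ define the unit vector $v_I(y)=\bigotimes_{i\in I}u(\theta^y_i)$, with $v_\emptyset(y)=1$. For $z\in\R^N$ put
\[
G_I^+=\sum_{y:\,z_y>0}|z_y|\,v_I(y)v_I(y)^T,\qquad G_I^-=\sum_{y:\,z_y<0}|z_y|\,v_I(y)v_I(y)^T,\qquad G_I=G_I^++G_I^-.
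\]
We first show that a near-dependency makes the two parts nearly equal, for all $I$ at once.

\begin{lemma}\label{lem:close}
For every $I$ and $z$ we have $\|G_I^+-G_I^-\|\le3^d\|Xz\|$.
\end{lemma}
\begin{proof}
The matrices
\[
Q_b=\begin{pmatrix}\frac12+\cos\omega_b&\sin\omega_b\\ \sin\omega_b&\frac12-\cos\omega_b\end{pmatrix}
\]
have norm $3/2$. Since $\sum_bp_b(\theta)(\cos\omega_b,\sin\omega_b)=\frac12(\cos2\theta,\sin2\theta)$, we have $\sum_bp_b(\theta)Q_b=u(\theta)u(\theta)^T$. Taking tensor products over $I$ and summing out the other coordinates gives
\[
G_I^+-G_I^-=\sum_{b\in\{0,1,2\}^d}(Xz)_b\bigotimes_{i\in I}Q_{b_i}.
\]
The norm is at most $(3/2)^d\|Xz\|_1\le(3/2)^d3^{d/2}\|Xz\|\le3^d\|Xz\|$.
\end{proof}

For $S\subseteq[N]$, let $\Delta_I(S)$ be the determinant of the Gram matrix of $\{v_I(y)\}_{y\in S}$. The next lemma is the only step that uses randomness, and it does not involve $z$.

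\begin{lemma}[A new coordinate separates two sets]\label{lem:double}
Let $\xi=2^{-16}N^{-8/d}$. With probability at least $3/4$, the following holds for all $I$ with $|I|\le d/2$, all $r\ge1$, and all disjoint sets $S,S'\subseteq[N]$ of size $r$:
\begin{equation}\label{eq:double}
\frac1{d-|I|}\sum_{i\notin I}\Delta_{I\cup\{i\}}(S\cup S')\ \ge\ \xi^{2r}\,\Delta_I(S)\,\Delta_I(S').
\end{equation}
\end{lemma}
\begin{proof}
Fix $I,S,S'$ and condition on all angles $\theta_i^y$ with $i\in I$. We may assume that the right side is nonzero. Consider the following multilinear function of $2r$ vectors $x_y\in\R^2$:
\[
F(x)=\bigwedge_{y\in S\cup S'}\big(v_I(y)\otimes x_y\big).
\]
At $x_y=u(\theta^y_i)$ its squared norm is $\Delta_{I\cup\{i\}}(S\cup S')$. If $x_y=(1,0)$ on $S$ and $x_y=(0,1)$ on $S'$, the Gram matrix is block diagonal and the squared norm is $\Delta_I(S)\Delta_I(S')$. The ratios
\[
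Z_i=\frac{\Delta_{I\cup\{i\}}(S\cup S')}{\Delta_I(S)\Delta_I(S')},\qquad i\notin I,
\]
are independent, and Lemma~\ref{lem:neg} gives $\E Z_i^{-1/4}\le2^{2r}$.

Put $h=d-|I|\ge d/2$. If \eqref{eq:double} fails, then $\prod_iZ_i<\xi^{2rh}$ by the AM--GM inequality. By Markov's inequality this has probability at most
\[
(2\xi^{1/4})^{2rh}=(N^{-2/d}/8)^{2rh}\le N^{-2r}8^{-rd}.
\]
For each $r$ there are at most $2^dN^{2r}$ triples $(I,S,S')$. The total failure probability is at most $\sum_{r\ge1}4^{-rd}<1/4$.
\end{proof}

Let $e_r(G)$ be the $r$th elementary symmetric polynomial of the eigenvalues of $G$. The Cauchy--Binet formula gives
\[
e_r(G_I)=\sum_{|S|=r}\Delta_I(S)\prod_{y\in S}|z_y|.
\]
The same formula holds for $G_I^+$ and $G_I^-$, with $S$ restricted to the positive and the negative support of $z$. Multiply \eqref{eq:double} by $\prod_{y\in S\cup S'}|z_y|$, and sum over $S$ in the positive support and $S'$ in the negative support. Different pairs have different unions. Hence, on the event of Lemma~\ref{lem:double}, for all $z$, all $r\ge1$ and all $I$ with $|I|\le d/2$,
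\begin{equation}\label{eq:grow}
e_{2r}(G_{I\cup\{i\}})\ \ge\ \xi^{2r}\,e_r(G_I^+)\,e_r(G_I^-)\qquad\text{for some }i\notin I.
\end{equation}

To iterate this we must pass from $G_I$ back to its two parts. The smallest eigenvalues may not survive the passage, so we give up a quarter of the rank.

\begin{lemma}\label{lem:split}
Let $G^+,G^-\succeq0$ with $\|G^+-G^-\|\le\delta$, and suppose that $G=G^++G^-$ has trace one and rank at most $k$. Suppose that $e_m(G)\ge\gamma^m$, where $m\ge1$, $0<\gamma\le1$ and $2k\delta\le(\gamma/2)^4$. Then there is $r\ge3m/4$ such that $e_r(G^+)$ and $e_r(G^-)$ are both at least $(\gamma/8)^r$.
\end{lemma}
\begin{proof}
Put $g=\gamma/2$, and call an eigenvalue of $G$ \emph{large} if it is at least $2\delta$. The other eigenvalues sum to at most $2k\delta\le g^4$. Let $E_r$ be the $r$th elementary symmetric polynomial of the large eigenvalues. Then $E_r\le(\tr G)^r=1$, and
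\[
(2g)^m\le e_m(G)\le\sum_{r=0}^mE_r\,g^{4(m-r)}.
\]
Since $m+1\le2^m$, some $r\le m$ has $E_rg^{4(m-r)}\ge g^m$. As $E_r\le1$ and $g<1$, this forces $4(m-r)\le m$. It also gives $E_r\ge g^{r-3(m-r)}\ge g^r$.

Finally, $G^\pm=\frac12G\pm\frac12(G^+-G^-)$. By Weyl's inequality, $\lambda_j(G^\pm)\ge(\lambda_j(G)-\delta)/2\ge\lambda_j(G)/4$ whenever $\lambda_j(G)$ is large. So $e_r(G^\pm)\ge4^{-r}E_r\ge(\gamma/8)^r$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cond}]
Assume the event of Lemma~\ref{lem:double}. Let $z$ have at most $k$ nonzero entries and $\|z\|_1=1$, so that every $G_I$ has trace one and rank at most $k$. Put $\delta=3^d\|Xz\|$ and $\gamma_j=(\xi/8)^j$. Suppose for contradiction that $2k\delta\le(\gamma_t/2)^4$.

\begin{quote}
\emph{Claim.} For $0\le j\le t$ there are a set $I$ of size $j$ and an integer $m\ge(3/2)^j$ with $e_m(G_I)\ge\gamma_j^m$.
\end{quote}
For $j=0$ take $I=\emptyset$ and $m=1$. Given $I$ and $m$ for some $j<t$, Lemmas~\ref{lem:close} and~\ref{lem:split} give $r\ge3m/4$ with $e_r(G_I^\pm)\ge(\gamma_j/8)^r$. Since $j\le d/2$, inequality \eqref{eq:grow} gives $i\notin I$ with $e_{2r}(G_{I\cup\{i\}})\ge\gamma_{j+1}^{2r}$. This proves the claim.

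At $j=t$ we have $m\ge(9/4)^{\log k}>k$, so $e_m(G_I)=0$, a contradiction. Therefore
\[
\|Xz\|>\frac{\gamma_t^4}{32k\,3^d}=\frac{2^{-76t}N^{-32t/d}}{32k\,3^d}\ge2^{-42d}N^{-32t/d},
\]
where we used $t\le d/2$, $k\le2^{d/4}$ and $d\ge4$. Since $\|z\|\le\|z\|_1=1$, the lemma follows.
\end{proof}

\section{Uniqueness Beyond Kruskal's Bound}\label{sec:unique}

Throughout this section $k\ge5$, and
\[
\kappa=(k/4)^{1/6},\qquad\Gamma=4k\tau^2,\qquad L=\Big\lceil\frac{\log(2R\Gamma)}{\log\kappa}\Big\rceil.
\]
Thus $\kappa>1$ and $\log\kappa=\Omega(\log k)$, while $\kappa^L\ge2R\Gamma$ and $L=O(s)$.

\begin{lemma}[Amplification lemma]\label{lem:amp}
Let $A^{(1)},\dots,A^{(m)}$ be bounded matrices with $R$ columns and $\krk{\tau}\ge k$. Suppose that either
\begin{itemize}
\item[(a)] the matrices are all equal and $m=L2^L+1$, or
\item[(b)] $m=(L+1)^{\lceil\log(R/k)/\log\kappa\rceil}$.
\end{itemize}
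Then $\|(A^{(1)}\odot\dots\odot A^{(m)})c\|\ge\Gamma^{-m}\|c\|_\infty$ for all $c\in\R^R$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:unique}]
For $C$ large enough, we have $\ell\ge3m$ in both cases. Split the modes into three groups of size at least $m$. One further factor $A$ in a Khatri--Rao product reduces $\sigma_R$ by a factor of at most $\tau$, since
\[
\|(U\odot A)c\|^2=\sum_i\Big\|\sum_rc_rA_{ir}U_r\Big\|^2\ge\sigma_R(U)^2\sum_rc_r^2\|A_r\|^2.
\]
So the product over each group is bounded and has $\sigma_R\ge\Gamma^{-\ell}/\sqrt R$. Absorb the weights into one group, and apply Fact~\ref{fact:full} with $D=(n\Gamma)^\ell\sqrt R/\gamma$.
\end{proof}

\subsection{Symmetric Decompositions}

\begin{proof}[Proof of Lemma~\ref{lem:amp}(a)]
Let $c\ne0$, and put $m_j=L2^{L-j}$ for $0\le j\le L$. We construct tensors
\[
T_j=\sum_{r=1}^Rc_{j,r}\,(P_jA_r)^{\otimes m_j}\otimes A_r
\]
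and sets $S_j\subseteq[R]$ of \emph{surviving} indices. We start with $c_{0,r}=c_r$, $P_0=I$ and $S_0=[R]$, so that $T_0=A^{\odot m}c$. Define the \emph{height} of $r$ to be $h_j(r)=|c_{j,r}|^{1/m_j}\|P_jA_r\|$, and let $H_j=\max_rh_j(r)$. We maintain four properties, all of which hold at $j=0$:
\begin{itemize}
\item[(i)] $\sum_{r\in S_j}(P_jA_r)(P_jA_r)^T\preceq\Lambda_jI$, where $\Lambda_j=R\kappa^{-2j}$;
\item[(ii)] $\|P_j\|\le1$ and $\det P_j\ge\kappa^{-jk/2}$;
\item[(iii)] $h_j(r)\le H_j/\kappa$ for all $r\notin S_j$;
\item[(iv)] $\|T_j\|\le\|T_0\|$ and $(H_j/\kappa)^{m_j}\ge(H_0/\kappa)^{m_0}$.
\end{itemize}

\noindent\textbf{One round.}
Let $r^*$ have the largest height, and let $u$ be the unit vector along $P_jA_{r^*}$. Put
\[
\alpha(r)=\frac{|\ip{u}{P_jA_r}|}{\|P_jA_r\|},\qquad S_{j+1}=\{r\in S_j:\alpha(r)\ge\kappa^{-2}\}.
\]
Let $\Sigma=\sum_{r\in S_{j+1}}(P_jA_r)(P_jA_r)^T$. By (i), $\Sigma\preceq\Lambda_jI$ and
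\[
\tr\Sigma\le\kappa^4\sum_{r\in S_j}\ip{u}{P_jA_r}^2\le\kappa^4\Lambda_j.
\]
So at most $\kappa^6\le k/2$ eigenvalues $\lambda$ of $\Sigma$ exceed $\Lambda_{j+1}$. Let $Q$ multiply the corresponding eigenvectors by $\sqrt{\Lambda_{j+1}/\lambda}$ and fix the others. Then
\[
\kappa^{-1}I\preceq Q\preceq I,\qquad\det Q\ge\kappa^{-k/2},\qquad Q\Sigma Q\preceq\Lambda_{j+1}I.
\]
Thus $P_{j+1}=QP_j$ satisfies (i) and (ii).

To obtain $T_{j+1}$, contract half of the first $m_j$ modes of $T_j$ with $u$, and apply $Q$ to each mode in the other half. This does not increase the norm. The new coefficients are $c_{j+1,r}=c_{j,r}\ip{u}{P_jA_r}^{m_{j+1}}$, so
\[
\kappa^{-1}\alpha(r)h_j(r)^2\le h_{j+1}(r)\le\alpha(r)h_j(r)^2.
\]
Taking $r=r^*$ gives $H_{j+1}/\kappa\ge(H_j/\kappa)^2$, which proves (iv). If $r\notin S_{j+1}$, then $h_j(r)\le H_j/\kappa$ or $\alpha(r)<\kappa^{-2}$. In both cases $h_{j+1}(r)\le(H_j/\kappa)^2\le H_{j+1}/\kappa$, which proves (iii).

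\medskip\noindent\textbf{Fewer than $k$ indices survive.}
Suppose that $S_L$ contains $k$ indices. The corresponding columns of $A$ span a parallelepiped of volume at least $\tau^{-k}$. Applying $P_L$ multiplies this volume by at least the product of the $k$ smallest singular values of $P_L$. That product is at least $\det P_L$, because $\|P_L\|\le1$. By (i), the resulting volume is at most $\Lambda_L^{k/2}$. Hence
\[
\kappa^{-Lk/2}\tau^{-k}\le(R\kappa^{-2L})^{k/2}.
\]
This says that $\kappa^L\le R\tau^2$, contrary to the choice of $L$.

\medskip\noindent\textbf{Isolating one term.}
Let $r^*$ have the largest height in $T_L$, and let $u$ be the unit vector along $P_LA_{r^*}$. By (iii), $r^*\in S_L$. Since $|S_L|<k$, there is a vector $g$ of length at most $\tau$ with $\ip{g}{A_{r^*}}=1$ and $\ip{g}{A_r}=0$ for all other $r\in S_L$. Recalling that $m_L=L$, we get
\[
\tau\|T_0\|\ge|\ip{T_L}{u^{\otimes L}\otimes g}|\ge H_L^L(1-R\tau\kappa^{-L})\ge\tfrac12H_L^L.
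\]
By (iv), $H_L^L\ge(H_0/\kappa)^{m_0}\ge\|c\|_\infty(\kappa\tau)^{-m_0}$. Since $m=m_0+1$ and $\Gamma\ge\max\{2\tau,\kappa\tau\}$, this completes the proof.
\end{proof}

\subsection{Different Factor Matrices}

When the matrices differ, surviving a contraction in one mode says nothing about the other modes. We instead reduce the \emph{number} of survivors in each round, which costs more modes.

\begin{proof}[Proof of Lemma~\ref{lem:amp}(b)]
We show by induction on $j$ that the inequality holds for any $m=(L+1)^j$ such matrices and any $c$ with at most $k\kappa^j$ nonzero entries. The case $j=0$ follows from the hypothesis.

For the inductive step, take $p+m$ matrices, where $m=(L+1)^j$ and $p=Lm$. Let $c\ne0$ be supported in a set $S$ with $k\le|S|\le k\kappa^{j+1}$. For each $i\le p$, Lemma~\ref{lem:balance} gives a matrix $P_i$ for $A^{(i)}$ and $S$. Let $r^*$ attain
\[
H=\max_r|c_r|\prod_{i\le p}\|P_iA^{(i)}_r\|\ \ge\ (2k\tau^2)^{-p}\|c\|_\infty\ \ge\ 2\Gamma^{-p}\|c\|_\infty.
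\]
Let $u_i$ be the unit vector along $P_iA^{(i)}_{r^*}$, and put $\alpha_i(r)=|\ip{u_i}{P_iA_r^{(i)}}|/\|P_iA_r^{(i)}\|$.

Contract mode $i$ with $P_iu_i$ for every $i\le p$. This does not increase the norm. It leaves a tensor in the last $m$ modes, with coefficients $c'$ such that $|c'_{r^*}|=H$ and $|c'_r|\le H\prod_i\alpha_i(r)$. By the AM--GM inequality and Lemma~\ref{lem:balance},
\[
\sum_{r\in S}\Big(\prod_{i\le p}\alpha_i(r)\Big)^{2/p}\le\frac1p\sum_{i\le p}\sum_{r\in S}\alpha_i(r)^2\le\frac{2|S|}{\sqrt k}=\frac{|S|}{\kappa^3}.
\]
So at most $|S|/\kappa\le k\kappa^j$ indices have $|c'_r|\ge H\kappa^{-p}$, and $r^*$ is one of them. Apply the inductive hypothesis to these indices and the triangle inequality to the rest. The norm is at least
\[
H(\Gamma^{-m}-R\kappa^{-Lm})\ge\tfrac12H\Gamma^{-m}\ge\Gamma^{-(p+m)}\|c\|_\infty.\qedhere
\]
\end{proof}

\section{Limits of Polynomial Identifiability}

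\subsection{Topic Models, Multi-view Models and Gaussian Mixtures}

A discrete multi-view model is a topic model in which each word position may have its own matrix of distributions.

\begin{corollary}\label{cor:learn}
Consider a topic model, a discrete multi-view model, or a mixture $\sum_rw_r\mathcal N(\mu_r,I)$ with $\|\mu_r\|\le1$. Suppose that the weights are at least $\gamma$, and that the $n\times R$ matrices of topics or means have $\krk{\tau}\ge k\ge5$. Then the parameters can be learned to error $\eta$, with high probability, using $(nR\tau)^{O(\ell)}(\gamma\eta)^{-O(1)}$ time and samples. Here $\ell=(R\tau)^{O(1/\log k)}$ for topic models and Gaussians, and $\ell=(2s)^{O(\log R/\log k)}$ for multi-view models. In the discrete models, each sample must contain $\ell$ words.
\end{corollary}

In particular, $\ell$ is a constant when $k=R^{\Omega(1)}$ and $\tau=R^{O(1)}$.

\begin{proof}
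In the discrete models, the law of $\ell$ words is the tensor $T$ of Theorem~\ref{thm:unique}. The empirical law of $N$ documents has expected squared error at most $1/N$. So we can find every term $w_r\bigotimes_jA_r^{(j)}$ to error $\gamma\eta/(4n^{\ell})$ within the stated bounds. Summing all entries of a term gives $w_r$, and summing out all modes but the $j$th gives $w_rA_r^{(j)}$. Both have error at most $\gamma\eta/4$, and we divide.

For Gaussians, the vectors $b_r=(1,\mu_r)/\sqrt2$ form a bounded matrix with $\krk{\sqrt2\tau}\ge k$. Given a sample $x$, draw an independent $g\sim\mathcal N(0,I)$. Conditioned on component $r$, the complex vector $x-\mu_r+\mathrm{i}g$ is invariant in law under multiplication by a phase. All its positive tensor powers therefore have mean zero. Hence the real part of $2^{-\ell/2}(1,x+\mathrm{i}g)^{\otimes\ell}$ is an unbiased estimator of $\sum_rw_rb_r^{\otimes\ell}$; it is the standard Hermite estimator in randomized form. Its expected squared norm is at most $\E(1+\|x\|^2+\|g\|^2)^\ell\le(n\ell)^{O(\ell)}$, and $\ell\le(R\tau)^{O(1)}$. Now apply Theorem~\ref{thm:unique}(a) with error $2^{-\ell}\gamma\eta/4$. Fixing all modes but one to their first coordinate turns the $r$th term into $2^{-\ell/2}w_r(1,\mu_r)$, which gives the parameters.
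\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mix}]
The upper bounds follow from Corollary~\ref{cor:learn}. Constant factors can be absorbed into the exponent, because $R^{1/\log k}\ge2$.

For the lower bounds, let $\beta=1/2$, $c=1/(8C_\beta)$ and $x=R^{1/(C_\beta\log k)}$, so that $x\ge256$. Apply Theorem~\ref{thm:example} with $\ell=\lfloor x\rfloor$. The pairs $(A,w)$ and $(B,w')$ are distinct $(R,k)$-instances with the same law on documents of any length up to $\ell$. This proves (a).

For (b), use the means $A/\sqrt R$ and $B/\sqrt R$. These also give $(R,k)$-instances. Each mean of one is at least $\sqrt2/R$ from each mean of the other, so an estimator with error $1/(2R)$ distinguishes them. Let $f,f'$ be the two densities, let $\varphi$ be the standard Gaussian density, and let $\nu$ be the difference of the two mixing measures. The usual moment expansion gives
\[
\|f-f'\|_1^2\le\int\frac{(f-f')^2}{\varphi}=\iint e^{\ip ab}\,d\nu(a)\,d\nu(b)=\sum_{j>\ell}\frac1{j!}\Big\|\int a^{\otimes j}d\nu(a)\Big\|^2\le\sum_{j>\ell}\frac{4R^{-j}}{j!}\le4R^{-\ell}.
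\]
The total variation distance is thus at most $R^{-\ell/2}$. Success probability $2/3$ requires $N\ge R^{\ell/2}/3\ge R^{\sqrt x}$ samples.
\end{proof}

\subsection{Hidden Markov Models}

In a hidden Markov model, a transition matrix acts between successive Khatri--Rao products. We choose it to move every newly created direction into a coordinate subspace, where the next product cannot create any more.

\begin{proof}[Proof of Theorem~\ref{thm:hmm}]
Take $M$ from Lemma~\ref{lem:obs}. Its row space $V\subseteq\R^R$ has dimension at most $n$ and contains the all-ones vector $\one$. Put $q=\lceil R/n\rceil-1$, so that $qn<R$. For $0\le j\le q$, let $E_j$ be the span of the first $jn$ coordinate vectors, and set
\[
U_j=E_j+\R\one,\qquad F_j=E_j+V.
\]
For $j<q$ we have $\dim F_j\le(j+1)n\le\dim U_{j+1}$. Choose orthonormal bases adapted to the chains $(F_j)$ and $(U_j)$, both starting with $\one/\sqrt R$. Mapping the first basis to the second gives an orthogonal matrix $O$ with $O\one=\one$ and $OF_j\subseteq U_{j+1}$ for $j<q$. Since $\dim F_{q-1}<R$, there is a unit vector $h\perp F_{q-1}$. Let $O'=O(I-2hh^T)$, which agrees with $O$ on $F_{q-1}$.

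With $J=\one\one^T/R$, define
\[
Q=\Big(1-\frac1{2R}\Big)J+\frac1{2R}O,\qquad P=\Big(1-\frac1R\Big)J+\frac1RQ,
\]
and define $Q',P'$ from $O'$ in the same way. The entries of an orthogonal matrix are at least $-1$, so all four matrices are doubly stochastic. The matrix $P$ fixes $\one$ and acts as $O/(2R^2)$ on $\one^\perp$, and similarly for $P'$. This gives the stated singular values and $\|P-P'\|_F=R^{-2}$.

Let $D_x$ be the diagonal matrix formed from row $x$ of $M$. Under $Q$, the word $x_1\dots x_p$ has probability $\frac1R\one^TD_{x_1}QD_{x_2}\cdots QD_{x_p}\one$. We have $\one\in U_0$, and for $j<q$ we have $D_xU_j\subseteq F_j$ and $QF_j\subseteq U_{j+1}$. If $p\le q+1$, every copy of $Q$ in the product therefore acts on a vector in $F_{q-1}$, where $Q=Q'$. So $Q$ and $Q'$ give the same law to words of length at most $q+1$.

The chain $P$ restarts from the uniform distribution with probability $1-1/R$ at each step, and otherwise follows $Q$. Use the same restart times for $P$ and $P'$. Given these times, the blocks between restarts are independent, and blocks of length at most $q+1$ have the same law in both models. A longer block cannot occur among $q+1$ observations. Among $N$ observations it occurs with probability at most $NR^{-(q+1)}\le NR^{-R/n}$.
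\end{proof}

The same bound holds for independent runs of total length $N$. Relabeling the states cannot bring the two models together, since the columns of $M$ are at least $\sqrt2/(5R^3)$ apart. So learning $M$ and $P$ to Frobenius error $R^{-3}/10$, with probability $2/3$, takes at least $R^{R/(3k+1)}/3$ observations. The hypothesis $k\ge\delta R$ in \cite[Corollary 5.5]{BCV14} therefore cannot be replaced by any bound that is $o(R)$.

\section{Discussion and Open Problems}

We have not optimized constants, and the two exponents in $k^{\Theta(\log\ell)}$ are far apart. In particular, we do not know the smallest order at which polynomial conditioning improves on Kruskal's bound by a power of $k$.

For different factor matrices and $\tau=R$, our results place the threshold between $k^{\Omega(\log\ell/\log\log\ell)}$ and $k^{O(\log\ell)}$. It would be interesting to know whether multi-view models are really harder than topic models.

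Finally, the threshold must fall to Kruskal's value of about $k\ell/2$ as $\tau$ grows without bound. Theorem~\ref{thm:unique}(b) applies to superpolynomial $\tau$, but we have no matching examples in that range.

\appendix
\section{Auxiliary Lemmas}\label{app}

\begin{lemma}\label{lem:neg}
Let $F$ be a multilinear map from $(\R^2)^p$ to a Euclidean space, and let $x_1,\dots,x_p$ be unit vectors with $F(x_1,\dots,x_p)\ne0$. For independent uniform angles $\theta_1,\dots,\theta_p$,
\[
\E\|F(u(\theta_1),\dots,u(\theta_p))\|^{-1/2}\le2^p\|F(x_1,\dots,x_p)\|^{-1/2}.
\]
\end{lemma}
\begin{proof}
For $p=1$, let $u(\theta_0)$ be a top right singular vector of $F$. Then $\|Fu(\theta)\|\ge\|Fx_1\|\,|\cos(\theta-\theta_0)|$. Since $\sin(\pi x/2)\ge x$ on $[0,1]$, we have $\E|\cos\theta|^{-1/2}\le\int_0^1x^{-1/2}dx=2$. For general $p$, replace one argument at a time, conditioning on the others.
\end{proof}

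The next lemma is a weak form of radial isotropic position \cite{For02}, with a bound on the condition number of the transformation. The proof uses a penalized version of Tyler's objective \cite{Tyl87}.

\begin{lemma}\label{lem:balance}
Let $A$ be bounded with $\krk{\tau}(A)\ge k\ge2$, and let $S$ be a set of at least $k$ columns. There is a symmetric matrix $P$ with $(2k\tau)^{-1}I\preceq P\preceq I$ such that, for all unit vectors $u$,
\[
\sum_{r\in S}\frac{\ip{u}{PA_r}^2}{\|PA_r\|^2}\le\frac{2|S|}{\sqrt k}.
\]
\end{lemma}
\begin{proof}
Put $q=\sqrt k/2$. For $\zeta>0$, minimize
\[
\frac q{|S|}\sum_{r\in S}\ln(A_r^TYA_r+\zeta)+\tr Y-\ln\det Y
\]
over $Y\succ0$. A minimizer exists, because the first term is bounded below and $\tr Y-\ln\det Y$ has compact sublevel sets. Set the gradient to zero and multiply on both sides by $P=Y^{1/2}$ to get
\begin{equation}\label{eq:stat}
\frac q{|S|}\sum_{r\in S}\frac{(PA_r)(PA_r)^T}{\|PA_r\|^2+\zeta}=I-Y.
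\end{equation}
Thus $Y\preceq I$ and $\tr(I-Y)\le q$. The span $W$ of the eigenvectors of $Y$ with eigenvalue below $1/2$ has dimension at most $2q$.

Call $r$ \emph{short} if $\|PA_r\|^2<1/(2k\tau^2)$. Suppose that $\lfloor2q\rfloor+1$ indices are short; this number is at most $k$. Some unit vector $z$ supported on them has $Az\perp W$, and so $\|PAz\|^2\ge1/(2\tau^2)$. But the Cauchy--Schwarz inequality gives $\|PAz\|^2<1/(2\tau^2)$. Hence at most $2q$ indices are short.

Evaluate \eqref{eq:stat} at a unit eigenvector for the least eigenvalue $\lambda$ of $Y$. A short index contributes at most $1$ to the sum, and any other index contributes at most $2k\tau^2\lambda$. So
\[
1-\lambda\le\frac{2q^2}{k}+2qk\tau^2\lambda=\frac12+k^{3/2}\tau^2\lambda,
\]
which gives $\lambda\ge(2k\tau)^{-2}$. This bound does not depend on $\zeta$. Take a limit point of $P$ as $\zeta\to0$, and use $I-Y\preceq I$ in \eqref{eq:stat}.
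\end{proof}

\begin{lemma}\label{lem:obs}
If $n=3k+1\le R$, there is a stochastic $n\times R$ matrix $M$ with $\krk{5R^3}(M)\ge k$.
\end{lemma}
\begin{proof}
Let $B$ be a $3k\times R$ matrix with independent entries uniform in $[0,1/n]$. Add a row to make it stochastic; this can only increase $\|Bz\|$. Put $\delta=1/(5R^3)$. For a unit vector $z$ with at most $k$ nonzero entries, the coordinates of $Bz$ are independent and have density at most $n\sqrt k$. So $\Pr[\|Bz\|\le2\delta]\le(4\delta n\sqrt k)^{3k}$.

For each support of size $k$, take a $(\delta/\sqrt k)$-net of the unit sphere with at most $(3\sqrt k/\delta)^k$ points. The probability that some net point has $\|Bz\|\le2\delta$ is at most $(192\delta^2n^3k^2R)^k$, which is less than one because $n\le R$ and $k\le R/3$. Any $k$ columns of $B$ form a matrix of norm at most $\sqrt k$. So with positive probability, $\|Bz\|\ge\delta$ for all unit vectors $z$ with at most $k$ nonzero entries.
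\end{proof}

\end{document}
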